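\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\I}{\mathbb I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\lmin}{\lambda_{\min}}

\title{Exact Precision Adjustment:\\ CCA and Covariance Estimation as Gaussian Matrix Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for sparse canonical correlation analysis (CCA) often treat a precision adjusted sample covariance matrix as a signal in independent Gaussian noise. In total variation, a sample covariance matrix is nearly Gaussian only when $n\gg p^3$. We prove that the two statistical experiments can nevertheless be converted into each other as soon as $n\ge(1+\epsilon)p$. A sample of size $n$ from $N(0,\Sigma)$ can be transformed into $\Sigma^{-1}$ plus Wigner noise with variance of order $1/n$, and conversely. The transformations run in polynomial time, have exponentially small total variation error, and need no assumption on $\Sigma$ except eigenvalue bounds. For $n\gg p$ their noise levels have the optimal constants. For $n\ll p$ both directions are impossible at this noise level. Consequently, CCA of any rank with unstructured nuisance covariances is equivalent to a matrix denoising problem that has no nuisance parameter. We also obtain planted clique hardness of sparse CCA for every prescribed pair of well-conditioned marginal covariances.
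\end{abstract}

\section{Introduction}

Much of high-dimensional multivariate analysis rests on an analogy. One computes a matrix from the sample, regards it as a structured signal observed in independent Gaussian noise, and applies a method designed for denoising. The analogy is then justified separately for each structure and each loss. In this paper we ask when it is exact.

Our starting point is canonical correlation analysis \cite{H}. Split a Gaussian vector into two parts, with marginal covariances $\Sigma_1,\Sigma_2$ and cross-covariance $\Sigma_{12}$. Chen, Gao, Ren and Zhou \cite{CGRZ} wrote
\begin{equation}\label{eq:cca}
\Sigma_{12}=\Sigma_1F\Sigma_2,\qquad F=\sum_{i=1}^r\lambda_i\theta_i\eta_i^T,
\end{equation}
where $\lambda_i$ are the canonical correlations and $(\theta_i,\eta_i)$ the canonical directions. Their procedure CAPIT forms $\hat\Omega_1\hat\Sigma_{12}\hat\Omega_2$ from estimated precision matrices and passes it to a sparse singular value algorithm. This adjustment is approximate in two ways. Its bias is controlled only when the precision matrices can be estimated consistently, and its noise is dependent and non-Gaussian. Those authors also stressed that \eqref{eq:cca} does not have the form of a spiked covariance model, even for identity marginals. Later work showed that the minimax rates of sparse CCA do not depend on the nuisance covariances \cite{GMRZ,GMZ}.

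We show that the adjustment can be made exact, and that this has nothing to do with sparsity or low rank. Let $G$ be a Gaussian orthogonal ensemble (GOE) matrix, and let $\Sigma$ range over all $p\times p$ matrices with eigenvalues in $[w,W]$. For $n\ge(1+\epsilon)p$ we construct randomized polynomial time maps, which do not depend on $\Sigma$, that realize
\[
\Sigma^{-1}+\frac{c}{\sqrt n}\,G
\quad\longrightarrow\quad
X_1,\dots,X_n\ \text{i.i.d.}\ N(0,\Sigma)
\quad\longrightarrow\quad
\Sigma^{-1}+\frac{C}{\sqrt n}\,G
\]
with total variation error exponentially small in $n$. When $p/n\to0$ one may take $c\to1/W$ and $C\to1/w$, and neither limit can be improved. Every upper bound, lower bound, efficient algorithm and hardness result therefore transfers between the two models, for every parameter class and every bounded loss.

We point out that the direct route to such a statement fails. A Wishart matrix is close to a shifted GOE matrix if and only if $n\gg p^3$ \cite{JL,BDER}; see \cite{CW} for what happens below that scale. The same condition appears in the inverse Wishart reduction of Brennan and Bresler \cite{BB20}, which turns a positive spike into a negative one. Reductions that avoid it have exploited a planted rank-one signal \cite{GMZ,BB19}. The closest work is that of Bresler and Harbuzova \cite{BH}, who reduce the sparse spiked covariance model to the sparse spiked Wigner model in a range of parameters. Our maps apply to the whole $p(p+1)/2$-dimensional parameter, in both directions, and down to $n\asymp p$.

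The basic idea is to divide the Wishart law by a Gaussian. Its base measure is a power of the determinant. We show that this function is, up to an exponentially small relative error on the relevant region, the Gaussian convolution of an explicit log-concave function. Both directions follow from this one fact and sufficiency.

Several ingredients have a history. Reverse heat flow was used to produce Gaussian divisible laws in \cite{EPRSY}. Signed deconvolution kernels were used for reductions in \cite{LBP}, and splitting an observation through a sufficient statistic is the principle of data thinning \cite{DN}. The harmonic polynomial below expresses the known duality between the orthogonal and symplectic ensembles \cite{D}. Our estimate for it adapts the characteristics of free convolution \cite{Bi} and the coupling of Dyson Brownian motions \cite{BEYY}.

The paper makes two contributions. The first is the equivalence itself, with its optimal range and optimal constants. The second concerns CCA: nuisance covariances can be removed exactly, and any desired ones can be inserted. This extends the computational barrier of Gao, Ma and Zhou \cite{GMZ}, whose hard instances have marginal covariances that encode the hidden directions, to known marginals. For known identity marginals, low-degree evidence was given in \cite{LM}. Section \ref{sec:model} defines the models, Section \ref{sec:method} gives the algorithms, and Section \ref{sec:theory} states the results. The two main theorems are proved in Section \ref{sec:proof}, and the remaining proofs are in the Appendix.

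\subsection{Notations}

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\Phi$ for the standard normal distribution function, and TV for total variation distance. A GOE matrix $G$ is symmetric with independent entries $G_{ij}\sim N(0,1+\I\{i=j\})$ for $i\le j$. The letter $Z$ denotes a rectangular matrix with i.i.d.\ $N(0,1)$ entries. Positive constants $c,C,K$ depend only on the quantities declared fixed in a statement, and never on $n$ or $p$. Running times count real arithmetic operations and Gaussian or uniform draws.

\section{The Models}\label{sec:model}

Let $\Sigma$ be a positive definite $p\times p$ matrix and $\Omega=\Sigma^{-1}$. We compare three experiments:
\[
\cS_n:\ X_1,\dots,X_n\ \text{i.i.d.}\ N(0,\Sigma),\qquad
\cP_\sigma:\ \Omega+\sigma G,\qquad
\cC_\sigma:\ \Sigma+\sigma G.
\]
One experiment \emph{reduces} to another with error $\delta$ over a class $\mathcal F$ if a single randomized map sends the law of the first to within TV distance $\delta$ of the law of the second, for every $\Sigma\in\mathcal F$. Thus $\delta$ bounds Le Cam's deficiency \cite{LC}. For any loss with values in $[0,1]$, a procedure for the second experiment then yields one for the first whose risk function differs by at most $\delta$. Discarding observations and adding noise are reductions with no error.

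The CCA model is the case $p=p_1+p_2$ in which $\Sigma$ has diagonal blocks $\Sigma_1,\Sigma_2$ and off-diagonal block \eqref{eq:cca}. Here $1>\lambda_1\ge\dots\ge\lambda_r>0$ and $\theta_i^T\Sigma_1\theta_j=\eta_i^T\Sigma_2\eta_j=\I\{i=j\}$. The case $r=1$ is the single canonical pair model of \cite{CGRZ}. Put $T=\Sigma_1^{1/2}F\Sigma_2^{1/2}$, whose nonzero singular values are the $\lambda_i$. Block inversion gives
\begin{equation}\label{eq:block}
-\Omega_{12}=\Sigma_1^{-1/2}T(I-T^TT)^{-1}\Sigma_2^{-1/2}
=\sum_{i=1}^r\frac{\lambda_i}{1-\lambda_i^2}\,\theta_i\eta_i^T.
\end{equation}

\section{Methodology}\label{sec:method}

\subsection{A Tilted Gaussian Law}

Fix an integer $a\ge1$. Let $\cV$ be the space of pairs $x=(R,H)$, where $R$ is a real symmetric $p\times p$ matrix and $H$ is a quaternion Hermitian $a\times a$ matrix. Denote their eigenvalues by $r_1,\dots,r_p$ and $h_1,\dots,h_a$. We give $\cV$ the Euclidean norm
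\[
|x|^2=\frac12\sum_jr_j^2+\sum_lh_l^2 .
\]
A standard Gaussian vector $\xi$ in $\cV$ consists of a GOE matrix and an independent Gaussian symplectic matrix. We write $\varphi_t$ for the density of $\sqrt t\,\xi$ and for that of either component. In particular $\varphi_t(R)\propto e^{-\tr R^2/(4t)}$. Under $\varphi_t$, the eigenvalues of $H$ have density proportional to $\prod_{l<k}(h_l-h_k)^4\prod_le^{-h_l^2/(2t)}$ \cite{AGZ}. Define
\begin{equation}\label{eq:Pi}
\Pi(x)=\prod_{j=1}^p\prod_{l=1}^a(r_j-h_l),\qquad
g(x)=\min_jr_j-\max_lh_l,\qquad
\Pi_+=\Pi\,\I\{g>0\}.
\end{equation}
The function $\Pi$ is a polynomial on $\cV$, and $\Pi(S,0)=(\det S)^a$. The \emph{gap} $g$ is concave and $2$-Lipschitz. Our algorithms use the probability density
\begin{equation}\label{eq:pi}
\pi_{t,x}(y)=\frac{\Pi_+(y)\,\varphi_t(y-x)}{U_t(x)},\qquad
U_t(x)=\E\,\Pi_+(x+\sqrt t\,\xi).
\end{equation}
Represent $H$ as a real symmetric $4a\times4a$ matrix. Then $\{g>0\}$ is the set on which $R\otimes I-I\otimes H$ is positive definite, and $\Pi^4$ is the determinant of this matrix. Hence $\Pi_+$ and $\pi_{t,x}$ are log-concave. Throughout we set
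\[
N=2a+p,\qquad \Gamma=\big((2a)^{1/3}+p^{1/3}\big)^3\in[N,4N].
\]

\subsection{From a Sample to a Noisy Precision Matrix}

\begin{algorithm}[Exact precision adjustment]\label{alg:1}
The input is $X_1,\dots,X_n$ and a noise level $\sigma$. Discard one observation if necessary, so that $n-p$ is odd.
\begin{enumerate}
\item Set $S=\sum_iX_iX_i^T$, $a=(n-p-1)/2$ and $t=\sigma^{-2}$.
\item Draw $(R,H)$ from $\pi_{t,(S,0)}$.
\item Output $M=(R-S)/t$.
\end{enumerate}
\end{algorithm}

\begin{remark}
For small $t$, the tilt by $\Pi_+$ moves $S$ by about $2atS^{-1}$. The output is then the usual unbiased estimator $(n-p-1)S^{-1}$ plus noise. At the value of $t$ that we use, the auxiliary matrix $H$ supplies the corrections of all higher orders.
\end{remark}

\subsection{From a Noisy Precision Matrix to a Sample}

\begin{algorithm}[Sample generation]\label{alg:2}
The input is a matrix $M$ with noise level $\sqrt t$ and an even sample size $m=2a\ge p+1$.
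\begin{enumerate}
\item Draw $(S,H)$, with $S\succ0$, from the density proportional to
\begin{equation}\label{eq:gen}
(\det S)^{(m-p-1)/2}\;\Pi_+(M+tS,H)\;\varphi_t(M+tS)\,\varphi_t(H).
\end{equation}
\item Output the rows of $OS^{1/2}$, where $O$ is a uniformly distributed $m\times p$ matrix with orthonormal columns.
\item (Optional recycling.) Given $u>t$, define $v$ by $1/v=1/t-1/u$. Put $R=M+tS$, draw $(R',H')$ from $\pi_{u-t,(R,H)}$, and output $M'=v(R/t-R'/u)$.
\end{enumerate}
\end{algorithm}

Step 3 returns the information that the sample has not consumed. It produces a fresh observation of $\Omega$ with noise level $\sqrt v$, to which the algorithm can be applied again.

\begin{remark}
Density \eqref{eq:gen} is also log-concave. Both algorithms can therefore be implemented in polynomial time with exponentially small sampling error; Appendix \ref{app:time} checks the requirements. We make no claim about their practical speed.
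\end{remark}

\section{Statistical Properties and Optimality}\label{sec:theory}

\subsection{Equivalence of the Experiments}

\begin{thm}\label{thm:1}
Fix $\epsilon\in(0,1)$. Suppose $n\ge(1+\epsilon)p$ and
\[
\sigma^2=(1+\epsilon)\,\frac{(n^{1/3}+p^{1/3})^3}{w^2(\sqrt n-\sqrt p)^4}.
\]
Then Algorithm \ref{alg:1} reduces $\cS_n$ to $\cP_\sigma$ over $\{\Sigma\succeq wI\}$, with error at most $Ce^{-cn}$.
\end{thm}

This variance is at most $C/(nw^2)$. It equals $(1+\epsilon+o(1))/(nw^2)$ as $p/n\to0$.

\begin{thm}\label{thm:2}
Over $\{0\prec\Sigma\preceq WI\}$, the experiment $\cP_\sigma$ reduces to $\cS_n$ in polynomial time, with error at most $Ce^{-c(n+p)}$, in each of the following cases.
\begin{enumerate}
\item[(i)] The integers $n,p$ are arbitrary, and $\sigma^{-2}=128\,W^2(n+p)$.
\item[(ii)] The number $\epsilon\in(0,1)$ is fixed, $n\ge Kp$, and $\sigma^{-2}=(1+\epsilon)W^2n$.
\end{enumerate}
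\end{thm}

The precision matrix may be replaced by the covariance matrix.

\begin{thm}\label{thm:3}
Fix $\kappa\ge1$ and $\epsilon\in(0,1)$. There are $K,\delta>0$ for which the following reductions exist, with error $Ce^{-c/\sigma^2}$ and running time polynomial in $1/\sigma$.
\begin{enumerate}
\item[(i)] If $\sigma^2p\le1/K$, then over $\{\kappa^{-1}I\preceq\Sigma\preceq\kappa I\}$ the experiment $\cC_\sigma$ reduces to $\cP_{K\sigma}$, and $\cP_\sigma$ reduces to $\cC_{K\sigma}$.
\item[(ii)] If $\sigma^2p\le\delta^4$, the same holds over $\{\|\Sigma-I\|\vee\|\Omega-I\|\le\delta\}$ with $(1+\epsilon)\sigma$ in place of $K\sigma$.
\end{enumerate}
\end{thm}

A pilot sample removes the eigenvalue bounds altogether. Let $\mathcal E_{m,\sigma}$ consist of $m$ observations, with inverse sample covariance $\hat\Omega$, together with $\Omega+\sigma\hat\Omega^{1/2}G\hat\Omega^{1/2}$ for an independent $G$.

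\begin{corollary}\label{cor:global}
Fix $\epsilon\in(0,1)$ and let $m,n\ge Kp$. Over all positive definite $\Sigma$, the experiment $\cS_{m+n}$ reduces to $\mathcal E_{m,\sigma}$ for $\sigma^2=(1+\epsilon)/n$. Conversely, $\mathcal E_{m,\sigma}$ reduces to $\cS_{m+n}$ for $\sigma^2=(1-\epsilon)/n$. Both errors are at most $Ce^{-c(m\wedge n)}$.
\end{corollary}

Take $p\ll m\ll n$. The Gaussian covariance model is then a Gaussian shift model at the Cram\'er--Rao noise level, up to a factor $1+o(1)$ in the sample size. We do not claim a vanishing Le Cam distance without this factor.

\begin{remark}
Theorem \ref{thm:1} provides independent Gaussian test statistics for all edges of a graphical model, with no sparsity assumption. Composing Theorems \ref{thm:1} and \ref{thm:2} allows one to edit a precision matrix without learning it. For example, $n\ge2p$ observations with precision $I+E$, where $\|E\|\le1/2$, yield $cn-p$ observations with precision $I-E$ whenever this number is positive. This reverses any spike at $n\asymp p$.
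\end{remark}

\subsection{Lower Bounds}

\begin{thm}\label{thm:lower}
Fix $0<w<W$ and let $n\to\infty$, with $p$ and $\sigma$ depending on $n$. Consider reductions over $\{wI\preceq\Sigma\preceq WI\}$ whose error tends to zero, with no limit on computation.
\begin{enumerate}
\item[(i)] If $\cS_n$ reduces to $\cP_\sigma$, then $\liminf n\sigma^2\ge w^{-2}$. If also $n/p\to0$, then $n\sigma^2\to\infty$.
\item[(ii)] If $\cP_\sigma$ reduces to $\cS_n$, then $\limsup n\sigma^2\le W^{-2}$. If also $n/p\to0$, then $n\sigma^2\to0$.
\end{enumerate}
\end{thm}

So the constants in Theorems \ref{thm:1} and \ref{thm:2} are optimal when $n\gg p$, and the equivalence ends at the order $n\asymp p$. We do not determine the best constants at a fixed ratio $p/n$.

\subsection{Consequences for CCA}

\begin{corollary}\label{cor:cca}
Fix $\kappa\ge1$ and $\epsilon,\bar\lambda\in(0,1)$. Consider model \eqref{eq:cca} with any rank, with $\lambda_1\le\bar\lambda$, and with the eigenvalues of $\Sigma_1,\Sigma_2$ in $[1/\kappa,\kappa]$. The following can be done in polynomial time with error $Ce^{-cn}$.
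\begin{enumerate}
\item[(i)] If $n\ge(1+\epsilon)p$, transform $n$ observations, without knowing $\Sigma_1$ or $\Sigma_2$, into
\[
\sum_i\frac{\lambda_i}{1-\lambda_i^2}\,\theta_i\eta_i^T+\sqrt{K/n}\;Z .
\]
\item[(ii)] For any $n$, and given $\Sigma_1,\Sigma_2$, transform $F+Z/\sqrt{K(n+p)}$ into $n$ observations from the model.
\end{enumerate}
The constant $K$ can be taken arbitrarily close to $1$ if $\kappa-1$, $\bar\lambda$ and $p/n$ are small enough.
\end{corollary}

Part (ii) holds also for $p\gg n$, and gives a computational lower bound there. We use the planted clique hypothesis in the form of \cite[Hypothesis A]{GMZ}. It states that, for cliques of size at most $d^{1/2-c}$ in $G(d,1/2)$, the two error probabilities of any randomized polynomial time test have a sum with lower limit at least $2/3$.

\begin{corollary}\label{cor:pc}
Assume the planted clique hypothesis. Fix $\kappa\ge1$ and $b\in(0,1/2)$. Put $\lambda_0=n^{-b}$, and let $n\le p_1,p_2\le n^{O(1)}$. Let $\Sigma_1,\Sigma_2$ be any polynomial time computable sequences of matrices with eigenvalues in $[1/\kappa,\kappa]$. Suppose $n\lambda_0^2\le s^2/\log^2n$. Then no randomized polynomial time estimator satisfies
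\[
\PP\big\{|\cos\angle(\hat\theta,\theta)|\wedge|\cos\angle(\hat\eta,\eta)|\ge1/2\big\}\ge1/2
\]
for all large $n$ in every single canonical pair model with these marginals, $\lambda\ge\lambda_0$ and $s$-sparse directions.
\end{corollary}

Exhaustive search succeeds once $n\lambda_0^2\gg s\log p$ \cite{GMZ}. None of the nuisance structures in \cite{CGRZ} can therefore close the gap between $s$ and $s^2$. As in \cite{GMZ}, this conclusion requires a vanishing correlation, although $b$ may be arbitrarily small.

\section{Proof of Main Theorems}\label{sec:proof}

\subsection{Outline of Proof}

The argument has three steps.
\begin{enumerate}
\item The polynomial $\Pi$ is harmonic. Hence $(\det S)^a$ is exactly a Gaussian average of the signed function $\Pi$.
\item Replacing $\Pi$ by $\Pi_+$ changes this average by an exponentially small proportion. The reason is that the gap $g$ stays open in an associated system of repelling particles.
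\item With this replacement, the joint density produced by each algorithm factors, and one factor is the desired output law.
\end{enumerate}
All error bounds are trivial for bounded $N$ once $C$ is enlarged, so we assume that $N$ is large.

\subsection{Preparatory Lemmas}

\begin{lemma}\label{lem:harm}
The polynomial $\Pi$ is harmonic on $\cV$. Moreover, $U_t(x)\ge\Pi_+(x)$ for all $x\in\cV$ and $t>0$.
\end{lemma}

The next lemma is the key estimate. Its constant determines the optimal noise levels.

\begin{lemma}\label{lem:key}
Fix $\epsilon\in(0,1)$. If $g(x)>0$ and $t\le(1-\epsilon)g(x)^2/\Gamma$, then
\[
\Pi(x)\ge(1-Ce^{-cN})\,U_t(x),\qquad
\pi_{t,x}\{g<\epsilon^2g(x)/80\}\le Ce^{-cN}.
\]
\end{lemma}

The third lemma says that a Gaussian event is almost certain if a fixed share of its mass lies far from its boundary.

\begin{lemma}\label{lem:iso}
Let the probability measure $\mu$ have a log-concave density with respect to a standard Gaussian measure. Let $f$ be $L$-Lipschitz and $b\ge4$. If $\mu(f\ge2bL)\ge\mu(f>0)/4>0$, then $\mu(f<bL)\le\Phi(2-b)$. The same holds if $f$ is a decreasing limit of $L$-Lipschitz functions of finite-dimensional random vectors whose laws have this property.
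\end{lemma}

\begin{lemma}\label{lem:trunc}
If $\lmin(R)\ge5\sqrt{tN}$, then
\[
\int|\Pi(R,H)|\,\varphi_t(H)\,dH\le(1+2e^{-5N})\int\Pi_+(R,H)\,\varphi_t(H)\,dH .
\]
\end{lemma}

We also use two standard bounds \cite{DS}. The singular values of an $n\times p$ matrix $Z$ with $n\ge p$ lie within $\sqrt p+z$ of $\sqrt n$, except with probability $2e^{-z^2/2}$. Also $\PP(\|G\|>2\sqrt p+z)\le2e^{-z^2/4}$.

\subsection{Proof of Theorem \ref{thm:1}}

After the possible removal of one observation, we have $t\le s^2/\{(1+\epsilon/2)\Gamma\}$ with $s=w(\sqrt n-\sqrt p)^2$. Define $\alpha$ by $(1-\alpha)^5=(1+\epsilon/2)^{-1}$. Set $s_1=(1-\alpha)s$ and $s_0=(1-\alpha)^2s$. Then
\[
t\le(1-\alpha)s_0^2/\Gamma,\qquad
s_1-s_0\ge c\sqrt{nt},\qquad
\PP\{\lmin(S)<s_1\}\le Ce^{-cn}.
\]
Let $\psi(S)=\Pi_+(S,0)/U_t(S,0)$. By Lemmas \ref{lem:harm} and \ref{lem:key}, $0\le\psi\le1$ everywhere, and $\psi(S)\ge1-Ce^{-cn}\ge1/2$ when $\lmin(S)>s_0$.

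The Wishart density of $S$ is proportional to $\Pi_+(S,0)e^{-\tr(\Omega S)/2}$. Put $B=R-S$, and note that $e^{\tr(\Omega B)/2}\varphi_t(B)\propto\varphi_t(B-t\Omega)$. The joint density of $(B,R,H)$ is therefore proportional to
\[
\psi(R-B)\,\varphi_t(B-t\Omega)\cdot e^{-\tr(\Omega R)/2}\,\Pi_+(R,H)\,\varphi_t(H).
\]
Let $\gamma$ be the law of $t\Omega+\sqrt t\,G$. Given $(R,H)$, the law of $B$ is $\gamma$ reweighted by $\psi(R-B)$. Its TV distance from $\gamma$ is at most $1-\int\psi(R-B)\,d\gamma(B)$.

Call $(R,H)$ good if $\PP\{\lmin(S)\ge s_1\mid R,H\}\ge1/2$. By Markov's inequality, this fails with probability at most $Ce^{-cn}$. For good $(R,H)$,
\[
\gamma\{\lmin(R-B)\ge s_1\}\ge\frac12\int\psi(R-B)\,d\gamma(B)\ge\frac14\,\gamma\{\lmin(R-B)>s_0\}.
\]
Apply Lemma \ref{lem:iso} to $f=\lmin(R-B)-s_0$, which is $\sqrt{2t}$-Lipschitz in $G$. We may take $b\ge c\sqrt n$, so $\gamma\{\lmin(R-B)\le s_0\}\le Ce^{-cn}$. Hence $\int\psi(R-B)\,d\gamma(B)\ge1-Ce^{-cn}$. Averaging over $(R,H)$, we find that the law of $B/t$ is within $Ce^{-cn}$ of the law of $\Omega+t^{-1/2}G$. \qed

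\subsection{Proof of Theorem \ref{thm:2}}

Write $x=(\Omega,0)$, so that $g(x)\ge1/W$. We first analyze one run of Algorithm \ref{alg:2} under the condition
\begin{equation}\label{eq:safe}
1/t\ge64\,W^2N,\qquad N=m+p .
\end{equation}

\noindent\textbf{Step 1: Generating the sample.}
The Wishart density with $m=2a$ degrees of freedom is
\[
f_\Omega(S)=\Pi(x)\,e^{-\tr(\Omega S)/2}f_0(S),\qquad
f_0(S)=c_{m,p}(\det S)^{(m-p-1)/2}\,\I\{S\succ0\}.
\]
With $R=M+tS$, set
\[
k_M(S,H)=f_0(S)\,\Pi_+(R,H)\,\varphi_t(H)\,\frac{\varphi_t(R)}{\varphi_t(M)},\qquad
\Xi(M)=\iint k_M\,dS\,dH .
\]
The algorithm gives $(M,S,H)$ the density $P=\varphi_t(M-\Omega)k_M/\Xi(M)$. Expanding the squares shows that
\begin{equation}\label{eq:factor}
\varphi_t(M-\Omega)\,k_M(S,H)=f_\Omega(S)\,\frac{\Pi_+(R,H)\,\varphi_t\big((R,H)-x\big)}{\Pi(x)} .
\end{equation}
Thus $Q=\varphi_t(M-\Omega)k_M\,\Pi(x)/U_t(x)$ is a probability density. Under $Q$, the matrix $S$ is exactly Wishart and is independent of $(R,H)\sim\pi_{t,x}$. Since $Q/P=\Xi(M)\Pi(x)/U_t(x)$, it remains to bound $\Xi$ from below.

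Define $\Xi_0$ in the same way as $\Xi$, with $\Pi$ in place of $\Pi_+$. Identity \eqref{eq:factor} still holds after this replacement, and both sides are absolutely integrable. By harmonicity,
\[
\int\varphi_t(M-\Omega)\,\Xi_0(M)\,dM=\frac{\E\,\Pi(x+\sqrt t\,\xi)}{\Pi(x)}=1\qquad\text{for every }\Omega\succ0 .
\]
A Gaussian location family indexed by an open set is complete, so $\Xi_0=1$ almost everywhere.

By \eqref{eq:safe}, $\lmin(M)\ge5\sqrt{tN}$ except with probability $2e^{-N/4}$. On this event Lemma \ref{lem:trunc} applies to $R=M+tS$ for every $S\succ0$. It gives $1=\Xi_0(M)\le(1+2e^{-5N})\Xi(M)$. Lemma \ref{lem:key} applies to $(x,t)$, because $\Gamma\le4N$. So $Q/P\ge1-Ce^{-cN}$ on the event, and $\mathrm{TV}(P,Q)\le Ce^{-cN}$. Under $Q$, the rows of $OS^{1/2}$ are i.i.d.\ $N(0,\Sigma)$.

For part (i), take the smallest even $m\ge n\vee(p+1)$. Then $n+p\le N\le2(n+p)$, so \eqref{eq:safe} holds. Keep the first $n$ rows.

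\medskip\noindent\textbf{Step 2: Recycling.}
Fix $\alpha\in(0,1)$, let $u=(1-\alpha)/(W^2\Gamma)$, and suppose $u>t$. Consider independent variables $y'\sim\pi_{u,x}$ and $z=x+\sqrt v\,\xi$, and put $y=t(y'/u+z/v)$. The density of $(y,y')$ is
\[
\Pi_+(y')\,\varphi_{u-t}(y'-y)\,\varphi_t(y-x)/U_u(x).
\]
Given $y$, the variable $y'$ has law $\pi_{u-t,y}$, and $z=v(y/t-y'/u)$. This is exactly the recycling step. By Lemmas \ref{lem:harm} and \ref{lem:key}, the density of $y$ satisfies
\[
\frac{U_{u-t}(y)\,\varphi_t(y-x)}{U_u(x)}
\ge\frac{U_t(x)}{U_u(x)}\,\pi_{t,x}(y)
\ge\frac{\Pi(x)}{U_u(x)}\,\pi_{t,x}(y)
\ge(1-Ce^{-cN})\,\pi_{t,x}(y).
\]
So the law of $y$ is within $Ce^{-cN}$ of $\pi_{t,x}$. Combine this with Step 1. Up to error $Ce^{-cN}$, one run produces $m$ observations and an independent matrix $\Omega+\sqrt v\,G$. The inverse variance has decreased by $1/u$.

\medskip\noindent\textbf{Step 3: Iteration.}
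For part (ii), take $\alpha=\epsilon/100$, $L=\lceil1/\alpha\rceil$ and $m=2\lceil n/(2L)\rceil$. Run the algorithm $L$ times. Conditions \eqref{eq:safe} and $u>t$ hold in every round provided that
\[
\sigma^{-2}\ge W^2\{L\Gamma/(1-\alpha)+64N\}.
\]
As $p/n\to0$, the expression in braces divided by $n$ tends to $(1-\alpha)^{-1}+64/L<1+\epsilon$. The condition therefore holds for $n\ge Kp$, and so does $m\ge p+1$. The $L$ errors add up to at most $Ce^{-c(n+p)}$. \qed

\appendix
\section*{Appendix}

\section{Proofs of Technical Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:harm}]
On functions of the eigenvalues, half the Laplacian of $\cV$ is the Dyson generator \cite{AGZ}
\begin{equation}\label{eq:dyson}
\sum_j\partial_{r_j}^2+\sum_{j\ne k}\frac{\partial_{r_j}}{r_j-r_k}
+\frac12\sum_l\partial_{h_l}^2+2\sum_{l\ne m}\frac{\partial_{h_l}}{h_l-h_m}.
\end{equation}
At a point where all eigenvalues are distinct, put
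\[
u_{jl}=\frac1{r_j-h_l},\qquad
A=\sum_j\sum_{l<m}u_{jl}u_{jm},\qquad
B=\sum_l\sum_{j<k}u_{jl}u_{kl}.
\]
We have $u_{jl}-u_{kl}=-(r_j-r_k)u_{jl}u_{kl}$ and $u_{jl}-u_{jm}=(h_l-h_m)u_{jl}u_{jm}$. The four terms of \eqref{eq:dyson}, applied to $\Pi$, therefore give $2A\Pi$, $-B\Pi$, $B\Pi$ and $-2A\Pi$. Their sum is zero.

For the inequality we may assume $g(x)>0$. Let $x_\tau$ be Brownian motion in $\cV$ started at $x$, and let $\tau_*$ be the first time that $g(x_\tau)=0$. The process $\Pi(x_\tau)$ is a martingale and vanishes at $\tau_*$. Optional stopping gives
\begin{equation}\label{eq:stop}
\Pi(x)=\E\big[\Pi_+(x_t)\,\I\{\tau_*>t\}\big]\le U_t(x).\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:iso}]
Write $\mu(f\ge2bL)=\Phi(z)$. The Gaussian isoperimetric inequality holds for $\mu$ \cite{BL}: the closed $b$-neighborhood of a set of measure $\Phi(z)$ has measure at least $\Phi(z+b)$. Hence $\mu(f\ge bL)\ge\Phi(z+b)$. This inequality passes to decreasing limits, because the sets $\{f\ge\text{const}\}$ do. The hypothesis now gives $\Phi(z+b)\le4\Phi(z)$. The ratio $\Phi(z+b)/\Phi(z)$ decreases in $z$, and it exceeds $4$ at $z=-2$. So $z\ge-2$, and the claim follows.
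\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trunc}]
Put $b=\sqrt{tN}$. Give $H$ the law proportional to $|\Pi(R,H)|\varphi_t(H)$, and list its eigenvalues in random order. Given the others, $h_1$ has density proportional to $|P(h)|e^{-h^2/(2t)}$. Here $P$ is a real-rooted polynomial of degree $4(a-1)+p\le2N$.

Let $V$ be uniform on $[-b,b]$. For every real $y$,
\[
\E\log|V-y|\ge\log(b\vee|y|)-1.
\]
For $|y|\le b$ this holds because $|V-y|$ stochastically dominates $|V|$. For $|y|>b$ it follows from $\frac12\int_0^1\log(1-z^2)\,dz=\log2-1$. Also $|h-y|\le2(|h|/b)(b\vee|y|)$ for $|h|\ge b$. Summing over the roots of $P$ and using Jensen's inequality, we get
\[
|P(h)|\le(2e|h|/b)^{2N}\,\E|P(V)|\qquad(|h|\ge b).
\]
The normalizing constant of the conditional density is at least $2be^{-N/2}\E|P(V)|$. Therefore
\[
\PP(|h_1|\ge5b)\le\int_5^\infty e^{N\{2\log(2ez)-z^2/2+1/2\}}\,dz\le\int_5^\infty e^{-Nz}\,dz=\frac{e^{-5N}}N .
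\]
By a union bound, $g(R,H)>0$ with probability at least $1-e^{-5N}$. This proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:key}}

Write $s=g(x)$. Let $\PP$ be the law of Brownian motion $(x_\tau)_{\tau\le t}$ started at $x$. Define
\[
f=\min_{\tau\le t}g(x_\tau),\qquad
d\mu=\frac{\Pi_+(x_t)}{U_t(x)}\,d\PP,\qquad
\Q=\mu(\,\cdot\mid f>0).
\]
Under $\mu$ the endpoint has law $\pi_{t,x}$. By \eqref{eq:stop}, $\mu(f>0)=\Pi(x)/U_t(x)$. We will show that
\begin{equation}\label{eq:goal}
\Q(f\ge\epsilon^2s/40)\ge1/2 .
\end{equation}
This implies the lemma. Indeed, on a dyadic grid of $[0,t]$, the standardized increments have under $\mu$ a log-concave density with respect to the standard Gaussian measure. The minimum of $g$ over the grid is a $2\sqrt t$-Lipschitz function of them, and it decreases to $f$. Apply Lemma \ref{lem:iso} with $b=\epsilon^2s/(160\sqrt t)\ge\epsilon^2\sqrt N/160$. It gives $\mu(f<\epsilon^2s/80)\le Ce^{-cN}$, which contains both assertions.

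\medskip\noindent\textbf{Step 1: A particle system.}
The density process of $\Q$ with respect to $\PP$ is $\Pi(x_{\tau\wedge\tau_*})/\Pi(x)$. List all eigenvalues in increasing order as $\chi_1,\dots,\chi_{a+p}$. Give charge $\nu_i=2$ to those of $H$ and charge $\nu_i=1$ to those of $R$, so that $\sum_i\nu_i=N$. By \eqref{eq:dyson} and Girsanov's theorem, under $\Q$,
\begin{equation}\label{eq:sde}
d\chi_i=\sqrt{2/\nu_i}\,d\beta_i+\sum_{j\ne i}\frac{\nu_j}{\chi_i-\chi_j}\,d\tau ,
\end{equation}
where the $\beta_i$ are independent standard Brownian motions. The particles are distinct at all positive times. Within each matrix this holds under $\PP$ \cite{AGZ}, and hence under $\Q$. Between the two matrices it holds because $f>0$.

Let $\alpha=\epsilon/8$ and $s'=(1-\alpha)s$. By continuity, there is $\tau_0\in(0,t)$ such that $\min_{\tau\le\tau_0}g(x_\tau)\ge s'$ with $\Q$-probability at least $3/4$. Condition on a path up to time $\tau_0$ in this event, and measure time from $\tau_0$.

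Let $y_i$ solve \eqref{eq:sde} without the noise, with $y_i(0)=\chi_i(0)$. Along this flow $\sum_{i<j}\nu_i\nu_j\log|y_i-y_j|$ is nondecreasing and $\sum_i\nu_iy_i^2$ grows linearly. So the flow exists for all time and has no collisions.

\medskip\noindent\textbf{Step 2: The deterministic gap stays open.}
Let a test point move according to $\dot z=\sum_j\nu_j/(z-y_j)$. Put $v_i=1/(z-y_i)$ and $q=\sum_i\nu_iv_i^2$. Use the identity $1/(y_i-y_j)=v_iv_j/(v_i-v_j)$ and symmetrize in $(i,j)$ to get
\begin{align*}
\dot q&=-2\sum_{i,j}\nu_i\nu_jv_i^3v_j+\sum_{i\ne j}\nu_i\nu_jv_iv_j(v_i^2+v_iv_j+v_j^2)\\
&=q^2-3\sum_i\nu_i^2v_i^4\ \le\ q^2 .
\end{align*}
Hence $q(\tau)\le q(0)/(1-\tau q(0))$, and the test point meets no particle while $\tau q(0)<1$. During this time,
\begin{equation}\label{eq:jac}
\frac{\partial z(\tau)}{\partial z(0)}=\exp\Big(-\int_0^\tau q\Big)\ge1-\tau q(0).
\end{equation}

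The initial gap contains an interval $(\ell,\ell+s')$, with total charge $2a$ on its left and $p$ on its right. Let $\rho=(2a/\Gamma)^{1/3}$, so that $1-\rho=(p/\Gamma)^{1/3}$. The interval
\[
J=\big[\ell+(1-\alpha)\rho s',\ \ell+s'-(1-\alpha)(1-\rho)s'\big]
\]
has length $\alpha s'$. For $z(0)\in J$,
\[
t\,q(0)\le\frac{t}{(1-\alpha)^2s'^2}\Big\{\frac{2a}{\rho^2}+\frac p{(1-\rho)^2}\Big\}
=\frac{t\,\Gamma}{(1-\alpha)^4s^2}\le\frac{1-\epsilon}{1-\epsilon/2}\le1-\frac\epsilon2 .
\]
So the image of $J$ stays between $y_a$ and $y_{a+1}$ up to time $t$. By \eqref{eq:jac},
\[
y_{a+1}-y_a\ge\epsilon\alpha s'/2\ge\epsilon^2s/20
\]
throughout that time.

\medskip\noindent\textbf{Step 3: The noise moves no particle far.}
Let $e_i=\chi_i-y_i$. The two systems have the same order, so $c_{ij}=\{(\chi_i-\chi_j)(y_i-y_j)\}^{-1}$ is positive and symmetric. Subtracting the equations gives
\[
de_i=\sqrt{2/\nu_i}\,d\beta_i-\sum_{j\ne i}\nu_jc_{ij}(e_i-e_j)\,d\tau .
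\]
For $\zeta>0$, let $Y=\sum_i\nu_i\cosh(\zeta e_i)$. Its It\^o drift is
\[
\zeta^2\sum_i\cosh(\zeta e_i)-\zeta\sum_{i<j}\nu_i\nu_jc_{ij}(e_i-e_j)\{\sinh(\zeta e_i)-\sinh(\zeta e_j)\}\le\zeta^2Y .
\]
Thus $e^{-\zeta^2\tau}Y$ is a nonnegative local supermartingale starting at $N$. Take $d=\epsilon^2s/80$ and $\zeta=d/(2t)$. The maximal inequality and the bound $t\le s^2/N$ give
\[
\Q\Big(\sup_\tau\max_i|e_i|\ge d\Big)\le2Ne^{\zeta^2t-\zeta d}=2Ne^{-d^2/(4t)}\le2Ne^{-cN}\le\frac14 .
\]
Outside this event, $\chi_{a+1}-\chi_a\ge\epsilon^2s/20-2d=\epsilon^2s/40$. Together with the choice of $\tau_0$, this proves \eqref{eq:goal}. \qed

\section{Proofs of Theorem \ref{thm:3} and the Corollaries}

We use a standard fact. By adding and subtracting fresh noise, a Gaussian shift observation can be split into independent ones whose inverse variances add up to the original inverse variance.

\begin{proof}[Proof of Theorem \ref{thm:3}]
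We first show how to take Schur complements. Let $A$ be a $2p\times2p$ matrix with eigenvalues in a fixed compact subset of $(0,\infty)$. Suppose we observe $A+\sigma G$, with $\sigma^2p$ small. Theorem \ref{thm:2}(i) produces $n\asymp\sigma^{-2}$ observations with precision matrix $A$, and $n\ge2p$. Their first $p$ coordinates have precision matrix $A_{11}-A_{12}A_{22}^{-1}A_{21}$. Theorem \ref{thm:1} then produces
\begin{equation}\label{eq:schur}
A_{11}-A_{12}A_{22}^{-1}A_{21}+K\sigma G .
\end{equation}
Both parts of the theorem are symmetric in $\Sigma$ and $\Omega$, so we start from $\Sigma+\sigma G$.

For (i), take $A=\left(\begin{smallmatrix}2\kappa I&I\\I&\Sigma\end{smallmatrix}\right)$. Its eigenvalues lie in $[1/(3\kappa),3\kappa]$. We form $A+\sigma G$ by adding fresh noise to the known blocks. The Schur complement is $2\kappa I-\Omega$, so \eqref{eq:schur} proves (i).

For (ii), let $\delta\le1/2$ and $E=(I-\Sigma)/\delta$. Then
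\[
\Omega=2I-\Sigma+\delta^2E\Omega E .
\]
Split the observation into three, with variances $\sigma^2/(1-\delta)$, $2\sigma^2/\delta$ and $2\sigma^2/\delta$. The first is used for $2I-\Sigma$. The other two yield $A+2\delta^{-3/2}\sigma G$ for $A=\left(\begin{smallmatrix}4I&E\\E&\Sigma\end{smallmatrix}\right)$. Here the noise in the off-diagonal block is made i.i.d.\ by adding an independent antisymmetric Gaussian matrix. The eigenvalues of $A$ lie in $[1/6,6]$, and $(2\delta^{-3/2}\sigma)^2p\le4\delta$. So \eqref{eq:schur} yields $\delta^2E\Omega E$ with noise level $2K\sqrt\delta\,\sigma$, for an absolute constant $K$. The total variance is $\sigma^2\{(1-\delta)^{-1}+4K^2\delta\}$. This is at most $(1+\epsilon)^2\sigma^2$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:global}]
Condition on the pilot sample. The vector $\hat\Omega^{1/2}X$ has precision matrix $\hat\Omega^{-1/2}\Omega\hat\Omega^{-1/2}$. For large $K$, the eigenvalues of this matrix are within $\epsilon/10$ of $1$, except with probability $Ce^{-cm}$. Apply Theorem \ref{thm:1} or Theorem \ref{thm:2}(ii) in these coordinates, with $\epsilon/10$ in place of $\epsilon$, and transform back.
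\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cca}]
For (i), note that $\Sigma\succeq(1-\bar\lambda)\kappa^{-1}I$. Apply Theorem \ref{thm:1} and take minus the off-diagonal block, using \eqref{eq:block}.

For (ii), multiply the input $F+\sigma Z$ by $\Sigma_1^{1/2}$ on the left and $\Sigma_2^{1/2}$ on the right. The noise covariance is now known and at most $\kappa^2\sigma^2I$. Adding Gaussian noise gives $T+\kappa\sigma Z$, and then $\left(\begin{smallmatrix}I&T\\T^T&I\end{smallmatrix}\right)+\kappa\sigma G$. Theorems \ref{thm:3}(i) and \ref{thm:2}(i) produce a sample with this block matrix as its covariance. Multiply its two parts by $\Sigma_1^{1/2}$ and $\Sigma_2^{1/2}$.

The last assertion follows from the explicit variance in Theorem \ref{thm:1}, and from using Theorems \ref{thm:3}(ii) and \ref{thm:2}(ii) in the argument above.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pc}]
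Take a graph on $2n$ vertices and clique size $k=\lfloor\lambda_0\sqrt n\log n\rfloor\le s$. Keep the $n\times n$ off-diagonal block of its adjacency matrix. Under the alternative, the clique meets the two halves in sets $J_1,J_2$. Their sizes lie in $[k/3,k]$ with probability tending to one.

We make the entries Gaussian as in \cite{MW}. Put $\mu=1/(6\sqrt{\log n})$. Let $P_1$ be $N(\mu,1)$ conditioned to be at most $\mu+3\sqrt{\log n}$. For large $n$ its density is at most twice the standard normal density, so $P_0=2N(0,1)-P_1$ is a probability law. Replace each bit $j$ by a draw from $P_j$, and split the resulting matrix into two copies $A,A'$. Under the null these are independent copies of $Z$. Under the alternative they are, up to TV error $o(1)$, independent copies of $\mu1_{J_1}1_{J_2}^T/\sqrt2+Z$.

Apply Corollary \ref{cor:cca}(ii) to $A/\sqrt{3Kn}$, using the leading $n\times n$ blocks of $\Sigma_1$ and $\Sigma_2$. Then draw the remaining coordinates of each part from their conditional law given its first $n$ coordinates, independently for the two parts. The resulting cross-covariance is $\Sigma_1F\Sigma_2$, with $F$ padded by zeros. Under the alternative, this is a single canonical pair model with $\theta\propto1_{J_1}$ and $\eta\propto1_{J_2}$. Its correlation is $\lambda\asymp k\mu/\sqrt n\asymp\lambda_0\sqrt{\log n}$, which lies in $[\lambda_0,1/2]$ for large $n$.

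Run the estimator, normalize its outputs to unit length, and keep their first $n$ coordinates. Reject the null when $|\hat\theta^TA'\hat\eta|>\log n$. Under the null, the rejection probability tends to zero. Under the alternative, when the estimator succeeds, $\hat\theta^TA'\hat\eta$ has conditional mean at least $ck\mu\gg\log n$ in absolute value and variance at most one. The sum of the error probabilities is at most $1/2+o(1)$, which contradicts the hypothesis.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\noindent\textbf{Step 1: The constants.}
Compare $\Omega=\omega I$ with $\omega I\pm n^{-1/2}e_1e_1^T$, where $\omega\in\{1/w,1/W\}$ and the sign keeps the matrix in the class. In $\cS_n$, the central limit theorem for the log-likelihood ratio shows that their TV distance tends to $2\Phi(1/(2\sqrt2\,\omega))-1$. In $\cP_\sigma$ the distance equals $2\Phi(1/(2\sqrt{2n}\,\sigma))-1$. A randomized map cannot increase TV distance. Taking $\omega=1/w$ and $\omega=1/W$ gives the first assertions of (i) and (ii).

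Now let $n/p\to0$. Rescale so that $W=1$. Take $\Omega=I+\beta vv^T$, with $\beta=1/w-1$ and $v$ uniform on the unit sphere. Let $X$ be the $n\times p$ data matrix and $A=\beta vv^T+\sigma G$.

\medskip\noindent\textbf{Step 2: Part (i).}
Suppose $n\sigma^2$ is bounded along a subsequence. With probability tending to one,
\begin{equation}\label{eq:A}
v^TAv\ge\beta/2,\qquad \|A\|\le\beta+3\sigma\sqrt p,\qquad |\tr A|\le\sqrt p .
\end{equation}
The same must hold for a matrix $A$ simulated from $X$.

Write $v=v_0+v_\perp$, with $v_0$ in the row space of $X$ and $v_\perp$ orthogonal to it. Then
\[
\|v_0\|^2\le\|Xv\|^2/\lmin(XX^T)=O_P(n/p).
\]
The likelihood depends on $v$ only through $Xv$. So, given $(X,A,v_0)$, the direction of $v_\perp$ is uniform in a space of dimension $p-n$. The means and variances of linear and quadratic forms on the sphere give
\[
v^TAv=O_P\big\{\|A\|(n/p+p^{-1/2})+|\tr A|/p\big\}=o_P(1).
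\]
This contradicts \eqref{eq:A}.

\medskip\noindent\textbf{Step 3: Part (ii).}
Suppose $n\sigma^2\ge c$ along a subsequence. A genuine sample satisfies, in probability,
\begin{equation}\label{eq:X}
\|Xv\|^2/n\to1/(1+\beta),\qquad \|X\|^2/p\to1,\qquad \tr(X^TX)/(np)\to1 .
\end{equation}
The same must hold for $X$ simulated from $A$.

Given $(A,X)$, the density of $v$ is proportional to $e^{v^TDv}$, where $D=\beta A/(2\sigma^2)$. Here $\|D\|=O_P(\sqrt{np})=o_P(p)$. Work in an eigenbasis of $D$, with eigenvalues $d_i$. Integration by parts along rotations of the $(i,j)$ plane gives $\E(v_i^2-v_j^2)=2(d_i-d_j)\E v_i^2v_j^2$. Summing over $j$ yields $\E v_i^2\ge1/(p+4\|D\|)$. Also $\E v_iv_j=0$ for $i\ne j$, by symmetry. Hence
\[
\E(\|Xv\|^2\mid A,X)\ge(1-o_P(1))\,n.
\]
The spherical Hessian of $v^TDv$ is at most $4\|D\|$. By the Bakry--\'Emery criterion \cite{BGL}, the conditional law has Poincar\'e constant at most $1/(p-2-4\|D\|)$. So the conditional variance of $\|Xv\|$ is $O_P(1)$. It follows that $\|Xv\|^2\ge(1-o_P(1))n$, which contradicts \eqref{eq:X}. \qed

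\section{Running Time}\label{app:time}

We use the log-concave samplers of Lov\'asz and Vempala \cite{LV1,LV2} in the following form. Let $V-|\cdot|^2/2$ be convex on $\mathbb R^d$, possibly infinite, and given by an evaluation oracle. Suppose that a ball of radius $\rho\le1$ is known on which $V\le\inf V+A$. Then the density proportional to $e^{-V}$ can be sampled to TV error $\delta$ in time polynomial in $d$, $A$, $\log(1/\rho)$ and $\log(1/\delta)$. We take $\delta=e^{-N}$. The dimension is $O(N^2)$, and evaluation requires only determinants and tests of positive definiteness.

Consider $\pi_{t,x}$ with $g(x)\ge\sqrt t$. In the variable $\xi=(y-x)/\sqrt t$, its density is proportional to
\[
e^{-|\xi|^2/2}\;\Pi_+(x+\sqrt t\,\xi)/\Pi(x).
\]
Each factor in \eqref{eq:Pi} is at least $\sqrt t$ at $x$, and it changes by at most $2\sqrt t\,|\xi|$. So the ratio is at most $(1+2|\xi|)^{ap}$ everywhere, and at least $2^{-ap}$ for $|\xi|\le1/4$. This gives a polynomial bound on $A$. The gap condition holds up to exponentially small probability. For Algorithm \ref{alg:1} this follows from $\lmin(S)\ge s_1$. For the recycling step it follows from the second assertion of Lemma \ref{lem:key} and $u\le g(\Omega,0)^2/N$.

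For \eqref{eq:gen}, assume $\lmin(M)\ge5\sqrt{tN}$. Use $x=(M,0)$ and $\xi=(\sqrt t\,S,H/\sqrt t)$. The density is the preceding one multiplied by
\[
\det(MS)^{(m-p-1)/2}\,e^{-\tr(MS)/2}\,\I\{S\succ0\}.
\]
This factor is at most $m^{mp}$. It is at least $e^{-Cmp}$ on the ball of radius $\sqrt t/(3\|M\|)$ about $(\sqrt t\,M^{-1},0)$, and this ball lies in $\{|\xi|\le1/4\}$. The time is therefore polynomial in $N$ and $\log(\|M\|/\sqrt t)$.

When one of these eigenvalue conditions fails, the algorithm returns zero. This changes the error bounds only through their constants.

\end{document}
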